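# A Uniform Edgeworth Expansion for the Bandit Statistic of the Online Similarity Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit inference learning tests similarity on a data stream with a statistic driven by a two-armed bandit (TAB). The known limit theorem says that the difference between this statistic and a spike or binormal law tends to zero. We determine the difference to order $B^{-1/2}$, where $B$ is the number of batches. The result is an explicit Edgeworth expansion for the statistic with its online variance estimator, uniform over all thresholds and over local hypotheses. It has a smooth part depending on three moments, and a boundary layer at the origin given by the invariant measure of a reflected random walk. For known variance it requires only a third moment and a nonlattice law. We deduce the exact constant in the convergence rate and an online critical value with level error $o(B^{-1/2})$. We also find the nondegenerate limits under fixed hypotheses.

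## 1 Introduction

A similarity test asks whether a parameter lies within a given margin of a target. When data arrive in batches, the test statistic should be updated without storing the past. The paper *BIL: Bandit Inference Learning for Online Representational Similarity Test* (Anonymous; BIL below) does this by adding each batch estimate with a sign chosen by a TAB strategy. Its Theorem 3.1 states that
$$E\varphi(T_B)-E\varphi(\sigma_d\eta_B)\to0$$
for bounded, continuous, even $\varphi$ that are monotone on $(0,\infty)$. Here $T_B$ is the statistic and $\eta_B$ has a spike or binormal law.

That theorem builds on the strategic central limit theorem of Chen et al. (2022). Related statistics have been used for two-sample tests (Chen et al., 2023), A/B tests (Wang et al., 2025) and high-dimensional means (Chen et al., 2026). Zhang et al. (2025) state an error bound of square-root order for a weighted version. For reflected random walks, Ngo & Peigné (2019) prove an invariance principle, Essifi & Peigné (2012) study return probabilities on the integers, and Peigné & Woess (2011) study contractivity and invariant measures. Corrections to the Brownian approximation are known for maxima, first passages and killed walks (Siegmund, 1979; Blanchet & Glynn, 2006; Keener, 2013; Denisov et al., 2026).

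However, neither a limit theorem nor an error bound tells us how to correct a critical value. That requires the leading error term, which to our knowledge has not been found for the TAB statistic. The random walk corrections above do not apply: the statistic is folded at zero, and the running variance estimator makes its increments dependent and biased.

Our contributions are the following.

- We expand $P(|T_B|\le z)$ with remainder $o(B^{-1/2})$, uniformly in $z\ge0$ and over local hypotheses (Theorem 3.1).
- We obtain the coefficient of $B^{-1/2}$ in BIL's theorem for every $\varphi$ it allows, and the exact Kolmogorov constant (Corollary 3.1). The normal statistic with the same variance estimator can be worse by a factor $\log B$ (Proposition 3.1).
- We give a second-order accurate online test and its local power (Corollary 3.2).
- We find the limit laws under fixed hypotheses, where BIL's statement degenerates (Theorem 3.2).

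## 2 Methodology

### 2.1 The Testing Problem

Let $\theta$ be the parameter, $c$ the target, $d=c-\theta$, and $d_0\ge0$ the margin. We test $\mathbf H_0:d\ge d_0$ against $\mathbf H_1:d<d_0$. Batch $b$ gives an estimator $\hat\theta_b$ with variance $\sigma^2$, and an estimator $\hat v_b>0$ of $\sigma^2$. Put $\zeta_b=(\hat\theta_b-\theta)/\sigma$ and $V_b=\hat v_b/\sigma^2$. We assume the following throughout.

**Assumption A.** The pairs $(\zeta_b,V_b)$ are i.i.d. copies of $(\zeta,V)$, with $E\zeta=0$, $E\zeta^2=EV=1$ and
$$E\big[(1+|\zeta|^3)(V^{3/2}+V^{-3/2})\big]+EV^3<\infty.$$

We call $\zeta$ *nonlattice* if $|Ee^{it\zeta}|<1$ for all $t\ne0$. The law of $(\zeta,V)$ and the numbers $\sigma,d_0$ are fixed, while $d$ may depend on $B$. Write
$$\gamma=E\zeta^3,\quad\lambda=E\zeta V,\quad\epsilon=B^{-1/2},\quad\delta=\frac{d_0-d}{\sigma},\quad h=\sqrt B\,\delta,\quad\kappa=h-d.$$
Thus $\kappa$ is BIL's $\alpha_B$, and $\sigma_d=\sqrt{1+\delta^2}$. The boundary of $\mathbf H_0$ is $h=0$, and bounded $h$ gives the local hypotheses.

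### 2.2 The Bandit Statistic

As in Section 2.2 of BIL, let $\hat\sigma_b^2=b^{-1}\sum_{j\le b}\hat v_j$, $T_0=0$ and
$$T_b=T_{b-1}+\iota_b\left\{\frac{c-\hat\theta_b}{B}+\frac{c-\hat\theta_b-d_0}{\sqrt B\,\hat\sigma_b}\right\},$$
where $\iota_b=1$ if $T_{b-1}\le0$ and $\iota_b=-1$ otherwise. Put $X_b=\sqrt B|T_b|$ and $\bar V_b=\hat\sigma_b^2/\sigma^2$. For either value of $\iota_b$,
$$X_b=|X_{b-1}+Y_b|,\qquad Y_b=(\zeta_b+\delta)\bar V_b^{-1/2}+\epsilon(\sigma\zeta_b-d).\tag{1}$$

### 2.3 Some Examples

**Example 2.1 (Known variance).** If $V\equiv1$, then $\lambda=0$ and the moment condition is $E|\zeta|^3<\infty$.

**Example 2.2 (Mean model).** Let each batch contain $n_0\ge8$ i.i.d. observations with a bounded density, six moments and skewness $\gamma_0$. Take the batch mean for $\hat\theta_b$, and the unbiased sample variance divided by $n_0$ for $\hat v_b$. Then $\zeta$ is nonlattice and $\gamma=\lambda=\gamma_0/\sqrt{n_0}$. Since $P(V\le t^2)\le Ct^{n_0-1}$, we have $EV^{-3}<\infty$, and Assumption A follows from Cauchy–Schwarz.

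## 3 Theoretical Results

### 3.1 Expansion under the Null and Local Hypotheses

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $z\ge0$ put
$$G(z)=e^{2\kappa z}\Phi(-z-\kappa),\qquad F(z)=\Phi(z-\kappa)-G(z),\qquad f=F'.$$
Then $F$ is the distribution function of $|\eta_B|$ for BIL's $\eta_B\sim\mathcal S(\kappa,0)$.

**The smooth term.** Define
$$\ell_s=zs^{-3/2}\phi\Big(\frac{z-\kappa s}{\sqrt s}\Big),\quad\dot\ell_s=\partial_s\ell_s,\quad\Psi(r)=\Phi(-\kappa\sqrt r),\quad k(r)=\frac{\phi(\kappa\sqrt r)}{\sqrt r}-\kappa\Psi(r),$$
and $\Lambda(r)=\log(1/r)$, $\omega(r)=1-r+r\log r$. With $k,\Psi,\Lambda,\omega$ evaluated at $r$, set
$$J(z)=\int_0^1k\,(\Lambda\ell_{1-r}+2\omega\dot\ell_{1-r})\,dr+(h-2\kappa)\Big\{\ell_1-\int_0^1(2\kappa\omega k+\Lambda\Psi)\,\ell_{1-r}\,dr\Big\},$$
$$Q(z)=\frac\gamma3\{f(z)-zG''(z)\}+2\sigma zG'(z)+\lambda J(z).\tag{2}$$

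**The boundary layer.** Let $S_j=\zeta_1+\dots+\zeta_j$. Let $H_+$ be the first nonnegative value among $S_1,S_2,\dots$, and let $-H_-$ be the first negative value. Let $\mathcal U=\sum_{j\ge0}\mathrm{Law}(H_+)^{*j}$. On $[0,\infty)$ define
$$\pi(dx)=\frac{P(H_->x)}{EH_-}\,dx,\qquad\nu=(EH_+)\,\mathcal U*\pi,\qquad D(y)=\nu[0,y]-y-\frac\gamma3.\tag{3}$$
The function $D$ is bounded and continuous, and $D(y)\to0$ as $y\to\infty$ (Lemma A.5).

**THEOREM 3.1.** *Let $\zeta$ be nonlattice and $h_0<\infty$. As $B\to\infty$, uniformly in $z\ge0$ and $|h|\le h_0$,*
$$P(|T_B|\le z)=F(z)+\frac{Q(z)+f(0)\,D(\sqrt B\,z)}{\sqrt B}+o(B^{-1/2}).\tag{4}$$

We make three comments.

(1) The three terms of $Q$ come from skewness, from the term with weight $1/B$ in $T_b$, and from online variance estimation.

(2) Ladder heights matter only for $z$ of order $B^{-1/2}$. At a fixed $z>0$ the data law enters only through $\sigma,\gamma,\lambda$. This differs from Siegmund's correction for maxima, which contains an overshoot constant.

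(3) The nonlattice condition cannot be dropped. If $V\equiv1$, $\zeta=\pm1$ and $d=d_0=0$, then $|T_B|$ has atoms of order $B^{-1/2}$.

**COROLLARY 3.1.** *Under the conditions of Theorem 3.1, every continuous even $\varphi$ of bounded variation satisfies*
$$E\varphi(T_B)-E\varphi(\sigma_d\eta_B)=-B^{-1/2}\int_0^\infty Q\,d\varphi+o(B^{-1/2}).$$
*Moreover,*
$$\sqrt B\sup_{z\ge0}|P(|T_B|\le z)-F(z)|=\max\Big\{\sup_z|Q(z)|,\ f(0)\sup_y|\nu[0,y]-y|\Big\}+o(1).$$

BIL compares $T_B$ with the normal statistic $M_B=\epsilon\sum_{b\le B}(c-\hat\theta_b-d_0)/\hat\sigma_b$. Online variance estimation biases the $b$th increment by order $1/b$. These biases accumulate to a logarithm in $M_B$, whereas (4) has no logarithm.

**PROPOSITION 3.1.** *If $d=d_0$, then*
$$\liminf_{B\to\infty}\frac{\sqrt B}{\log B}\sup_x|P(M_B\le x)-\Phi(x)|\ge\frac{|\lambda|}{4\sqrt\pi}.$$

### 3.2 Size, Power and Fixed Hypotheses

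Let $F_0,f_0,Q_0$ be the functions above at $h=0$, $\kappa=-d_0$. BIL's critical value $z_\alpha$ solves $F_0(z_\alpha)=1-\alpha$. Let $\bar\theta$ be the average of the $\hat\theta_b$. Obtain $\hat Q_0$ from $Q_0$ by replacing $\sigma,\gamma,\lambda$ with
$$\hat\sigma_B,\qquad\frac{\sum_b(\hat\theta_b-\bar\theta)^3}{B\hat\sigma_B^3},\qquad\frac{\sum_b(\hat\theta_b-\bar\theta)\hat v_b}{B\hat\sigma_B^3}.$$
These estimates need only five running sums.

**COROLLARY 3.2.** *Let $\zeta$ be nonlattice with $E\zeta^6<\infty$, and put $\hat z=z_\alpha-\epsilon\hat Q_0(z_\alpha)/f_0(z_\alpha)$. Uniformly in $|h|\le h_0$,*
$$P(|T_B|>\hat z)=1-F(z_\alpha)-\epsilon\Big\{Q(z_\alpha)-\frac{f(z_\alpha)}{f_0(z_\alpha)}Q_0(z_\alpha)\Big\}+o(\epsilon).$$
*At $d=d_0$ this is $\alpha+o(\epsilon)$, while the uncorrected test rejects with probability $\alpha-\epsilon Q_0(z_\alpha)+o(\epsilon)$.*

**THEOREM 3.2.** *Let $d\ne d_0$ be fixed.*

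*(i) If $\delta>0$, then $|T_B|-\kappa\Rightarrow N\big(0,\ 1-\delta\lambda+\tfrac12\delta^2\operatorname{Var}V\big)$.*

*(ii) If $\delta<0$ and $\zeta$ is nonlattice, then $\sqrt B|T_B|$ converges in law to the unique stationary distribution of the chain $x\mapsto|x+\zeta+\delta|$.*

In these two cases BIL's statement holds because both expectations tend to $\varphi(\infty)$, or both to $\varphi(0)$. It does not describe the fluctuations. In case (i), $|T_B|$ and $\sigma_d|\eta_B|$ are centred at $\kappa$ and $\sigma_d\kappa$, so their Kolmogorov distance tends to one.

## 4 Explicit Evaluations

**Zero margin.** When $\kappa=h=0$ we have $J(z)=z^2\phi(z)$ by Lemma A.4. Hence
$$Q(z)=\Big\{\frac\gamma3(2-z^2)+\lambda z^2-2\sigma z\Big\}\phi(z).$$
In Example 2.2, the uncorrected 5% test then has size $0.05+(0.229\sigma-0.189\gamma)B^{-1/2}+o(B^{-1/2})$, with coefficients rounded.

**Exponential errors.** Let $\zeta+1$ be standard exponential. Then $H_+$ is standard exponential, and the factorization (15) below shows that $H_-$ is uniform on $[0,1]$. Formula (3) gives $D(y)=-(1-y)^2(2+y)/3$ on $[0,1]$ and $D(y)=0$ for $y>1$.

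## 5 Discussion

Theorem 3.1 identifies the whole error of order $B^{-1/2}$ in the bandit approximation, and Corollary 3.2 removes it from the level of the test with constant memory. The expansion uses Assumption A and the nonlattice condition, which BIL does not impose. We do not give a rate for the remainder. Lattice estimators and batches with different laws remain open.

## References

Anonymous. BIL: Bandit inference learning for online representational similarity test. Manuscript under double-blind review.

J. Blanchet and P. Glynn. Complete corrected diffusion approximations for the maximum of a random walk. *Ann. Appl. Probab.* 16, 2006.

E. Bolthausen. Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* 10, 1982.

Z. Chen, S. Feng and G. Zhang. Strategy-driven limit theorems associated bandit problems. arXiv:2204.04442, 2022.

Z. Chen, X. Yan and G. Zhang. Strategic two-sample test via the two-armed bandit process. *J. R. Stat. Soc. B* 85, 2023.

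Z. Chen, R. Liu and J. Yao. Testing the deviation of a high-dimensional mean. arXiv:2603.14431, 2026.

D. Denisov, A. Tarasov and V. Wachtel. Corrected diffusion approximation for random walks conditioned to stay positive. arXiv:2602.18120, 2026.

R. Essifi and M. Peigné. Return probabilities for the reflected random walk on $\mathbb N_0$. arXiv:1206.6953, 2012.

W. Feller. *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

J. M. Harrison. *Brownian Motion and Stochastic Flow Systems*. Wiley, 1985.

R. Keener. Improving Brownian approximations for boundary crossing problems. *Bernoulli* 19, 2013.

T. L. Lai. Asymptotic moments of random walks with applications to ladder variables and renewal theory. *Ann. Probab.* 4, 1976.

H.-L. Ngo and M. Peigné. Limit theorem for reflected random walks. arXiv:1910.01343, 2019.

M. Peigné and W. Woess. Stochastic dynamical systems with weak contractivity properties. *Colloq. Math.* 125, 2011; arXiv:1005.2265.

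V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

D. Siegmund. Corrected diffusion approximations in certain random walk problems. *Adv. Appl. Probab.* 11, 1979.

J. Wang, Q. Wen, Y. Zhang, X. Yan and C. Shi. A two-armed bandit framework for A/B testing. arXiv:2507.18118, 2025.

Y. Zhang, S. Zhao, B. Wan, J. Wang and X. Yan. Strategic A/B testing via maximum probability-driven two-armed bandit. arXiv:2506.22536, 2025.

## A Appendix

Unless stated otherwise, $|h|\le h_0$. Constants $C$ may depend on the law of $(\zeta,V)$ and on $\sigma,d_0,h_0$, but never on $B,b,m,n,y$. Put $\mu=\epsilon\kappa=\delta-\epsilon d$. Write $E_{b-1}$ for expectation given the first $b-1$ batches.

We telescope along a backward equation, as Chen et al. (2022) and BIL do, but keep the terms of order $B^{-1/2}$. The self-bounding argument in Lemma A.3 follows Bolthausen (1982).

### A.1 The increments

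Define
$$A_b=b^{-1}\sum_{j<b}V_j-1,\qquad p_b=-\frac\lambda{2b}-\frac{\delta A_b}2,\qquad q_b=2\epsilon\sigma-A_b.$$

**Lemma A.1.** *Let $1\le b\le B$. In (1) we only require $\delta$ to be bounded, and $C$ depends on that bound.*

*(1) We have $\|A_b\|_3+\|Y_b-\zeta_b-\delta\|_3\le Cb^{-1/2}$. Also $E_{b-1}Y_b=\mu+p_b+r_b$ with $\|r_b\|_{3/2}\le C(b^{-1/2}+|\delta|)/b$.*

*(2) We have $E_{b-1}Y_b^2=1+q_b+r_b'$ with $E|r'_b|\le C/b$, and $\|X_b\|_3\le C\sqrt b$.*

*(3) Pathwise, $0\le X_b-\max_{0\le j\le b}\sum_{j<i\le b}Y_i\le\max_{j\le b}|Y_j|$.*

**Proof.** (1) Rosenthal's inequality bounds $A_b$. Put $a=1+A_b$, so that $\bar V_b=a+V_b/b$.

Since $V>0$, Chernoff's bound gives $P(a<1/2)\le Ce^{-b/C}$. On that event $|A_b|\le1$ and
$$|Y_b|\le C\sqrt b\,(1+|\zeta_b|)(1+V_b^{-1/2}).$$
The right side is independent of the event and has $L^3$ norm at most $C\sqrt b$. So this event contributes exponentially small terms to all the increment estimates.

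On $\{a\ge1/2\}$ we have $|\bar V_b^{-1/2}-1|\le C\{|A_b|+(V_b/b)^{1/2}\}$, which gives the $L^3$ bound. On the same event,
$$\bar V_b^{-1/2}=a^{-1/2}-\tfrac12a^{-3/2}V_b/b+O\big((V_b/b)^{3/2}\big).$$
Hence
$$E_{b-1}\zeta_b\bar V_b^{-1/2}=-\frac\lambda{2b}+O\Big(\frac{|A_b|}b+b^{-3/2}\Big),\qquad E_{b-1}\bar V_b^{-1/2}=1-\frac{A_b}2+O(A_b^2+b^{-1}).$$
This proves (1).

(2) Write $Y_b=\zeta_b\bar V_b^{-1/2}+\epsilon Y_b'$, where $Y_b'=h\bar V_b^{-1/2}+\sigma\zeta_b-d$. On $\{a\ge1/2\}$ we have $E_{b-1}Y_b'^2\le C$ and
$$E_{b-1}\zeta_b^2\bar V_b^{-1}=1-A_b+O(A_b^2+b^{-1}),\qquad E_{b-1}\zeta_b\bar V_b^{-1/2}Y_b'=\sigma+O(|A_b|+b^{-1}).$$
Since $\epsilon\le b^{-1/2}$, the first claim follows. For the second, $X_b=|\sum_{j\le b}\iota_jY_j|$. Apply Burkholder's inequality to $\sum\iota_j\zeta_j$ and part (1) to the rest.

(3) Call the first maximum $X_b^*$. It satisfies $X_b^*=(X_{b-1}^*+Y_b)^+$. If $X^*_{b-1}+Y_b\ge0$, the difference $X-X^*$ does not change at step $b$. Otherwise it changes from $x\ge0$ to $|x-H|$, where $0<H=-(X^*_{b-1}+Y_b)\le|Y_b|$. Induction finishes the proof. ∎

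By part (1), for bounded $\delta$,
$$\sum_{b\le j}Y_b=S_j+j\mu+\sum_{b\le j}(p_b+r_b)+\mathcal M_j,\tag{5}$$
where $\mathcal M$ is a martingale with $E\mathcal M_B^2\le C\log(2B)$.

### A.2 Comparison with reflected Brownian motion

Let $\rho_t$ be Brownian motion with drift $\mu$, started and reflected at zero, and let $g_t$ be its density. Started instead at $x\ge0$, its distribution function at time $s$ and level $y\ge0$ is (Harrison, 1985)
$$U(s,x)=U^y(s,x)=\Phi\Big(\frac{y-x-\mu s}{\sqrt s}\Big)-e^{2\mu y}\Phi\Big(\frac{-y-x-\mu s}{\sqrt s}\Big).\tag{6}$$
On $x\ge0$ it satisfies $U_s=\frac12U_{xx}+\mu U_x$, with $U_x(s,0)=0$. Extend $U$ evenly in $x$. The extension is $C^2$ with Lipschitz second derivative; set $U_{xxx}(s,0)=0$ for it. Put
$$w_s(x)=\exp\big(-\big||x|-y\big|/\sqrt s\big),\qquad\chi_s(a)=as^{-3/2}\phi(a/\sqrt s).$$

**Lemma A.2.** *For $0<s\le2B$ the following hold.*

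*(1) $|U(s,x)-1\{|x|\le y\}|\le Cw_s(x)$. Also $|\partial_x^jU(s,x)|\le Cs^{-j/2}w_s(x)$ for $1\le j\le4$ and $x\ne0$.*

*(2) $g_s(x)+\sqrt s|g_s'(x)|\le Cs^{-1/2}e^{-x/\sqrt s}$ for $x\ge0$.*

*(3) $U_{xx}(s,v)=-\chi_s(y-v)-\chi_s(y+v)+O(\epsilon s^{-1/2})$ and $\sum_{s=1}^{2B}|U_{xx}(s,v)|\le C$, uniformly in $v\in\mathbb R$.*

**Proof.** We have $|\mu|\sqrt s\le C$, and hence $e^{2\mu y}\le e^{C(x+y)/\sqrt s}$. Gaussian decay absorbs this factor, so differentiating (6) gives (1) and (2). It also gives $|\partial_\mu U_{xx}|\le Cs^{-1/2}$. The formula in (3) is exact at $\mu=0$, and therefore holds in general.

For $a>0$, the function $s\mapsto\chi_s(a)$ is a unimodal probability density with maximum $C/a^2$. For $|a|\le1$ we have $|\chi_s(a)|\le s^{-3/2}$. These two facts bound the sum. ∎

Fix integers $1\le m\le n\le B$. Put $N=n+m$, $s_b=N-b$ and $u_b=U(s_b,\cdot)$. Define
$$\beta_b=E\big[u_b'(X_{b-1})p_b+\tfrac12u_b''(X_{b-1})q_b\big],\qquad e_b(v)=Eu_b'''(\rho_b+v),\qquad\Sigma(v)=\sum_{b=1}^ne_b(v),$$
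$$\Delta=1+\max_{1\le j\le B}\sqrt j\,\sup_x|P(X_j\le x)-P(\rho_j\le x)|.$$

**Lemma A.3.** *We have $\Delta\le C$, $|\Sigma(v)|\le Cn^{-1/2}$ and $|\beta_b|\le Cn^{-1/4}b^{-1/2}s_b^{-3/4}$. Furthermore,*
$$EU(m,X_n)-U(N,0)=\sum_{b=1}^n\beta_b+\frac12E\Big[\zeta^3\int_0^1(1-r)^2\Sigma(r\zeta)\,dr\Big]+O\Big(\frac\Delta{\sqrt{nm}}+\frac{\log 2n}n\Big).\tag{7}$$

**Proof.** Initially we know only that $\Delta<\infty$. Put $\Theta=1+\Delta/\sqrt m$. Since $|U_s(s,0)|\le C/s$, the Kolmogorov distance between $X_{b-1}$ and $\rho_b$ is at most $C\Delta b^{-1/2}$. Covering the line by intervals of length $\sqrt{s_b}$ gives
$$Ew_{s_b+1}(X_{b-1})\le C\Theta\sqrt{s_b/n}\tag{8}$$
for $b>n/2$. For $b\le n/2$ the bound is trivial.

*Step 1: proof of (7).* By (1) and evenness, $u_b(X_b)=u_b(X_{b-1}+Y_b)$. Write
$$u_b(x+v)=u_b(x)+u_b'(x)v+\tfrac12u_b''(x)v^2+R_b(x,v),$$
$$R_b(x,v)=\frac{v^3}2\int_0^1(1-r)^2u_b'''(x+rv)\,dr.$$
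The backward equation and Lemma A.2 give, for $x\ge0$,
$$u_{b-1}(x)=u_b(x)+\mu u_b'(x)+\tfrac12u_b''(x)+O\big(s_b^{-2}w_{s_b+1}(x)\big).$$
By Lemma A.1 and (8),
$$E[u_b(X_b)-u_{b-1}(X_{b-1})]=\beta_b+E\big[u_b'r_b+\tfrac12u_b''r_b'\big]+ER_b(X_{b-1},Y_b)+O(\Theta n^{-1/2}s_b^{-3/2}),$$
where the derivatives are evaluated at $X_{b-1}$. We sum over $b\le n$ and treat the terms in turn.

- The last term contributes $O(\Delta/\sqrt{nm})$.
- The terms with $r_b'$ contribute at most $C\sum(bs_b)^{-1}\le C\log(2n)/n$.
- For $b\le n/2$, we have $|u_b'(x)|\le Cx/n$ because $u_b'(0)=0$. Hölder's inequality gives $E|u_b'r_b|\le C/(nb)$. For $b>n/2$, we have $E|u_b'r_b|\le Cs_b^{-1/2}n^{-3/2}$. The total is $O(\log(2n)/n)$.
- Since $|\partial_vR_b|\le Cs_b^{-3/2}v^2$, replacing $Y_b$ by $\zeta_b$ in $R_b$ costs $Cs_b^{-3/2}b^{-1/2}$.
- Now $\zeta_b$ is independent of $X_{b-1}$. The total variation of $u_b'''$, including its jump at zero, is at most $Cs_b^{-3/2}$. So replacing $X_{b-1}$ by $\rho_b$ costs $C\Delta s_b^{-3/2}b^{-1/2}$.

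As $\sum_bs_b^{-3/2}b^{-1/2}\le C(nm)^{-1/2}$, this proves (7).

*Step 2: the main terms.* We have $\|p_b\|_2\le C/b$ and $\|q_b\|_2\le Cb^{-1/2}$. Apply Cauchy–Schwarz, using $|u_b'(x)|\le Cx/n$ for $b\le n/2$ and (8) for $b>n/2$. This gives
$$|\beta_b|\le C\Theta n^{-1/4}b^{-1/2}s_b^{-3/4},\qquad\sum_b|\beta_b|\le C\Theta n^{-1/2}.$$
Integration by parts gives
$$e_b(v)=-u_b''(v)g_b(0)-\int_0^\infty u_b''(x+v)g_b'(x)\,dx=:e_b^{(1)}(v)+e_b^{(2)}(v).\tag{9}$$
By Lemma A.2,
$$|e_b^{(2)}(v)|\le C\min(s_b^{-1}b^{-1/2},\,s_b^{-1/2}b^{-1})\le C(Nbs_b)^{-1/2}.\tag{10}$$
Also $\sum_b|e_b^{(1)}(v)|\le Cn^{-1/2}$, by Lemma A.2(1) for $b\le n/2$ and Lemma A.2(3) for $b>n/2$. Hence $|\Sigma(v)|\le Cn^{-1/2}$, and the left side of (7) is $O(\Theta n^{-1/2})$.

*Step 3: the bound on $\Delta$.* For $x\ge0$, Lemma A.2(1) gives
$$U^{y-m}(m,x)-Ce^{-\sqrt m}w_m(x)\le1\{x\le y\}\le U^{y+m}(m,x)+Ce^{-\sqrt m}w_m(x).$$
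The lower bound requires $y\ge m$. For $y<m$ we use $P(\rho_n\le y)\le Cm/\sqrt n$ instead. Moreover,
$$Ew_m(X_n)\le C(\sqrt m+\Delta)/\sqrt n,\qquad|U^{y\pm m}(N,0)-U^y(n,0)|\le Cm/\sqrt n.$$
Together with Step 2, and the trivial bound for $n<m$, these give $\Delta\le Cm+C\Delta/\sqrt m$. A sufficiently large constant $m$ yields $\Delta\le C$. ∎

### A.3 Evaluation of the coefficients

Let $\bar\rho_t=W_t+\kappa t+L_t$, where $W$ is standard Brownian motion and $L_t=\sup_{r\le t}(-W_r-\kappa r)$. For $y=z/\epsilon$, the function $\bar u(t,x)=U(B(1-t),x/\epsilon)$ depends only on $z$ and $\kappa$. Put $\bar u_j=\partial_x^j\bar u$, with right derivatives at zero.

**Lemma A.4.** *For $z>0$, with $\bar u_j$ evaluated at $(t,\bar\rho_t)$,*
$$\int_0^1E\bar u_2\,dt=2zG'(z),\qquad\int_0^1E\bar u_3\,dt=2f(z)-2zG''(z),\tag{11}$$
$$\int_0^1t^{-1}E\big[\bar u_1+W_t(\bar u_2+h\bar u_1)\big]\,dt=-2J(z).\tag{12}$$
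*The function $Q$ is jointly continuous in $(z,\kappa,h)\in[0,\infty]\times\mathbb R^2$, with $Q(0)=\gamma f(0)/3$ and $Q(\infty)=0$. If $\kappa=h=0$, then $J(z)=z^2\phi(z)$.*

**Proof.** Put $c_j(r)=\bar u_j(r,0)$. Formula (6) gives $c_1$ and $c_2$, and differentiating the backward equation gives $c_3$ and $c_4$:
$$c_1=0,\qquad c_2=-2\ell_{1-r},\qquad c_3=4\kappa\ell_{1-r},\qquad c_4=-4\dot\ell_{1-r}-8\kappa^2\ell_{1-r}.$$
Spitzer's formula gives $EL_t=\int_0^tr^{-1}E(W_r+\kappa r)^-dr=\int_0^tk$. For $r\le t$, the Cameron–Martin formula gives
$$E[W_tL_r]=E[W_rL_r]=\partial_\kappa EL_r=-\int_0^r\Psi.$$
By Itô's formula, $d\bar u_j=\bar u_{j+1}dW+c_{j+1}dL$ for $t<1$. Therefore
$$E\bar u_j=c_j(0)+\int_0^tc_{j+1}k\,dr,\qquad E[W_t\bar u_j]=\int_0^t\{E\bar u_{j+1}(r,\bar\rho_r)-c_{j+1}\Psi\}\,dr.\tag{13}$$
Since $\omega(r)=\int_r^1\Lambda$, Fubini's theorem gives
$$\int_0^1\frac{E\bar u_1}t\,dt=\int_0^1\Lambda c_2k\,dr,\qquad\int_0^1\frac{E[W_t\bar u_j]}t\,dt=c_{j+1}(0)+\int_0^1(\omega c_{j+2}k-\Lambda c_{j+1}\Psi)\,dr.$$
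Substituting the $c_j$ proves (12).

Next put $\phi_s=s^{-1/2}\phi((z-\kappa s)/\sqrt s)$ and $G_s=e^{2\kappa z}\Phi((-z-\kappa s)/\sqrt s)$. With $\vartheta=\sqrt{\kappa^2+2q}$, the Laplace transforms at $q>0$ of $\ell_s,\phi_s,G_s,k(s)$ are
$$e^{(\kappa-\vartheta)z},\qquad\frac{e^{(\kappa-\vartheta)z}}\vartheta,\qquad\frac{e^{(\kappa-\vartheta)z}}{\vartheta(\vartheta+\kappa)},\qquad\frac1{\vartheta+\kappa}.$$
Hence
$$\int_0^sk(r)\phi_{s-r}\,dr=G_s,\qquad\int_0^sk(r)\ell_{s-r}\,dr=\phi_s-\kappa G_s.\tag{14}$$
By (13), $\int_0^1E\bar u_j\,dt=c_j(0)+\int_0^1(1-r)c_{j+1}k\,dr$. Now use (14) together with
$$s\ell_s=z\phi_s,\qquad s\dot\ell_s=z\,\partial_s\phi_s-\ell_s,\qquad\partial_sG_s|_{s=1}=\tfrac12(z-\kappa)\phi_1,\qquad f=2(\phi_1-\kappa G).$$
The two integrals in (11) become
$$-2z\phi_1+4\kappa zG\qquad\text{and}\qquad4\kappa z\phi_1-2z(z-\kappa)\phi_1+2f-8\kappa^2zG.$$
Since $G'=2\kappa G-\phi_1$, this proves (11).

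For bounded $\kappa$ and $s\le1$ we have $s\ell_s+s^2|\dot\ell_s|\le Czs^{-1/2}e^{-z}$. As $s\to0$, $\Lambda(1-s)=O(s)$ and $\omega(1-s)=O(s^2)$. Dominated convergence shows that $J$ is continuous and vanishes at $0$ and $\infty$. The claims about $Q$ follow.

Finally let $\kappa=h=0$. Then (14) gives $\int k\ell_{1-r}=\phi(z)$ and $2\int k\dot\ell_{1-r}=(z^2-1)\phi(z)$. Integration by parts gives $2\int k(\omega-1)\dot\ell_{1-r}=\int k(1-\Lambda)\ell_{1-r}$. Adding these terms yields $J=z^2\phi(z)$. ∎

### A.4 The boundary layer

Let $Z_0^x=x\ge0$ and $Z_j^x=|Z_{j-1}^x+\zeta_j|$, with transition operator $\Pi$. The map $x\mapsto Z_j^x$ is 1-Lipschitz. Parts (1) and (2) below combine known facts about reflected walks and ladder heights (Feller, 1971; Peigné & Woess, 2011). We include proofs for completeness.

**Lemma A.5.** *Let $\zeta$ be nonlattice.*

*(1) For every $x$, $\liminf_jZ_j^x=0$ a.s. The image of any bounded interval under $x\mapsto Z_j^x$ has diameter tending to zero a.s.*

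*(2) We have $\nu\Pi=\nu$. The function $D$ is bounded and continuous, with $D(\infty)=0$.*

*(3) For every compactly supported Lipschitz $\psi$, $\ \sum_{i\ge0}\operatorname{osc}_{[i,i+1]}\Pi^m\psi\to0$ as $m\to\infty$.*

**Proof.** A finite third moment implies $EH_\pm^2<\infty$ (Lai, 1976). The Wiener–Hopf factorization (Feller, 1971, Ch. XVIII) reads
$$1-Ee^{it\zeta}=(1-Ee^{itH_+})(1-Ee^{-itH_-}).\tag{15}$$
It shows that $H_+$ and $H_-$ are nonarithmetic.

(1) At the strict descending ladder epochs of $S$, the chain $Z$ moves by $x\mapsto|x-H_-|$. Since $E|x-H_-|-x\to-EH_-<0$ as $x\to\infty$, this embedded chain visits a fixed compact interval infinitely often.

Fix $\eta>0$. Choose $0<a_1<\dots<a_l=a$ in the support of $H_-$ that generate a group with an element in $(0,\eta)$. Repeated steps of size $a$ bring any point into $[0,a]$. For $x\in[0,a]$ and $i<l$:

- if $x\le a-a_i$, the steps $a,a_i,a$ send $x$ to $x+a_i$;
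- otherwise the steps $a,a_i$ send $x$ to $x+a_i-a$.

So all rotations by $a_i$ modulo $a$ can be realized. A closed subsemigroup of the circle is a group, so some finite sequence of steps reaches $[0,2\eta)$. By continuity and compactness, the probability of doing so within a fixed number of steps is bounded below on the compact interval. The conditional Borel–Cantelli lemma gives $\liminf Z_j^x=0$.

The image of an interval is an interval of nonincreasing length. If its current length is $2r$, follow its midpoint until that point is below $r/2$. The image then lies in $[0,3r/2]$. Iterating with the strong Markov property proves (1).

(2) Let $H,H'$ be independent copies of $H_-$. After one embedded step from $\pi$, the density at $x$, multiplied by $EH_-$, is a.e.
$$P(H'>H+x)+P(x\le H<H'+x)=P(H>x).$$
So $\pi$ is invariant for the embedded chain. If $\tau$ is the first strict descending ladder epoch, the measure $E_\pi\sum_{0\le j<\tau}1\{Z_j\in\cdot\}$ is therefore $\Pi$-invariant. By the duality lemma (Feller, 1971, XII.2), $\sum_{j\ge0}P(\tau>j,S_j\in\cdot)=\mathcal U$. Hence this invariant measure is $\mathcal U*\pi$, which has no atoms.

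Put $\varrho_\pm=EH_\pm^2/(2EH_\pm)$. The renewal theorem (Feller, 1971, XI.3) gives $(EH_+)\,\mathcal U[0,y]-y\to\varrho_+$. As $\pi$ has mean $\varrho_-$, we get $\nu[0,y]-y\to\varrho_+-\varrho_-$. Expanding (15) to third order gives $\varrho_+-\varrho_-=\gamma/3$.

(3) By (2), choose an integer $R\ge1$ with $\nu[i,i+R]\ge1$ for all $i\ge0$. Let $\psi$ be supported in $[0,K]$, and put $I=[0,K+R]$. Work under the shift-invariant, $\sigma$-finite measure $P_\nu$ in which $Z_0$ has distribution $\nu$. Set
$$\Omega_j=\sup\{|Z_j^x-Z_j|:x\ge0,\ |x-Z_0|\le R\}\le R.$$
For $x\in[i,i+R]$ we have $\operatorname{osc}_{[i,i+1]}\Pi^m\psi\le2\operatorname{Lip}(\psi)\,E_x[\Omega_m;Z_m\in I]$. Integrating against $\nu$ and summing over $i$ bounds the sum in (3) by $C_\psi E_\nu[\Omega_m;Z_m\in I]$.

Let $\tau_l$ be the $l$th positive time at which $Z$ is in $I$. It is finite a.e. by (1). Split $\{Z_m\in I\}$ according to the time $m-j$ of the $l$th most recent earlier visit to $I$. On such a piece, $\Omega_m$ is at most the variable $\Omega_j$ of the path shifted by $m-j$.

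By stationarity the pieces have total measure $P_\nu(Z_0\in I,\tau_l\le m)$. Since $P_\nu(Z_m\in I)=\nu(I)$, the remainder has measure $P_\nu(Z_0\in I,\tau_l>m)$. Thus
$$E_\nu[\Omega_m;Z_m\in I]\le E_\nu[\Omega_{\tau_l};Z_0\in I]+R\,P_\nu(Z_0\in I,\tau_l>m).$$
Let $m\to\infty$ and then $l\to\infty$, using (1) and $\nu(I)<\infty$. ∎

### A.5 Proof of Theorem 3.1

By compactness it suffices to consider sequences $B\to\infty$ along which $h$ converges, $z\to z_*\in[0,\infty]$ and $y=z/\epsilon\to y_*\in[0,\infty]$. In limits below, $f,G,J,Q$ have the limiting parameters.

Fix $m$ and take $n=B-m$, so that $N=B$ and $U(N,0)=F(z)$. We let $B\to\infty$ first and $m\to\infty$ afterwards. Terms $o(\epsilon)$ refer to fixed $m$. Lemma A.3 gives
$$P(X_j\in[a,a+l])\le C\epsilon(1+l),\qquad B/2\le j\le B.\tag{16}$$
Let $\tilde X$ be obtained from $X_n$ by $m$ reflected steps $\zeta_{n+1},\dots,\zeta_B$. Then $|X_B-\tilde X|\le\sum_{b>n}|Y_b-\zeta_b|$. Lemma A.1 and Markov's inequality give
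$$P(|X_B-\tilde X|>1/m)=O_m(B^{-3/2}).\tag{17}$$

**Case 1: $y_*=\infty$.** Here $D(y)\to0$, and we must show that $\sqrt B\{P(X_B\le y)-F(z)\}\to Q(z_*)$.

*Step 1: the last $m$ steps.* Put $\Gamma=\sum_{b>n}|\zeta_b|$. We have $\tilde X=X_n+S_B-S_n$ unless $X_n\le\Gamma$, in which case both quantities are at most $2\Gamma$. By independence and (16),
$$P(X_n\le\Gamma,\ 2\Gamma>y-1)\le C\epsilon\,E[1+\Gamma;\,2\Gamma>y-1]=o(\epsilon).$$
Let $F_m$ be the distribution function of $S_m$. By (17), up to $o(\epsilon)$ the probability $P(X_B\le y)$ lies between the two values $EF_m(y'-X_n)$ with $y'=y\pm1/m$.

Esseen's nonlattice expansion and Nagaev's nonuniform Berry–Esseen bound (Feller, 1971, XVI.4; Petrov, 1975, Ch. V) give
$$F_m(x)=\Phi\Big(\frac x{\sqrt m}\Big)-\frac\gamma{6\sqrt m}\phi''\Big(\frac x{\sqrt m}\Big)+\mathcal E_m(x),$$
$$|\mathcal E_m(x)|\le m^{-1/2}\min\{a_m,\ C(1+|x|/\sqrt m)^{-3}\},\qquad a_m\to0.$$
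We evaluate the three terms at $x=y'-X_n$, beginning with the last.

- By (16), $E|\mathcal E_m(y'-X_n)|\le C\epsilon a_m^{2/3}$.
- The middle term has total variation at most $Cm^{-1/2}$, so replacing $X_n$ by $\rho_n$ costs $C\epsilon m^{-1/2}$. Integration by parts gives
$$m^{-1/2}E\phi''\Big(\frac{y'-\rho_n}{\sqrt m}\Big)=\phi'\Big(\frac{y'}{\sqrt m}\Big)g_n(0)+\int_0^\infty\phi'\Big(\frac{y'-x}{\sqrt m}\Big)g_n'(x)\,dx.$$
This is $o(\epsilon)$, since $y'\to\infty$ and $|g_n'|\le C/n$.
- By (6), for $x\ge0$,
$$\Big|\Phi\Big(\frac{y'-x}{\sqrt m}\Big)-U(m,x)\Big|\le C(m^{-3/2}+\epsilon\sqrt m)w_m(x)+Ce^{-(x+y)/\sqrt m}.$$
At $x=X_n$, the right side has expectation at most $C\epsilon/m+o(\epsilon)$.

Consequently
$$\limsup_B\sqrt B\,|P(X_B\le y)-EU(m,X_n)|\le C(a_m^{2/3}+m^{-1/2}).\tag{18}$$

*Step 2: the sum of the $\beta_b$.* By Donsker's theorem, the rescaled partial sums of $(\zeta_j,V_j-1)$ converge to a Brownian pair $(W,W')$ in which $W'-\lambda W$ is independent of $W$. In (5), the last two terms are $O_P(\log B)$ uniformly in $j$. Bounded third moments give $\epsilon\max_j|Y_j|\to0$ in probability. Lemma A.1(3) now shows that, when $b/B\to t\in(0,1)$,
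$$(\epsilon X_{b-1},\ \sqrt BA_b)\Rightarrow(\bar\rho_t,\ W_t'/t).$$
The second coordinate is bounded in $L^3$. For $0<z_*<\infty$ it follows that
$$B^{3/2}\beta_b\to\sigma E\bar u_2-\frac\lambda{2t}E[\bar u_1+W_t(\bar u_2+h\bar u_1)].$$
For $z_*\in\{0,\infty\}$ the limit is zero, because the derivatives of $\bar u$ are bounded at fixed $t$ and tend to zero locally uniformly.

Lemma A.3 gives $B^{3/2}|\beta_b|\le C(b/B)^{-1/2}(1-b/B)^{-3/4}$. By dominated convergence and Lemma A.4,
$$\sqrt B\sum_b\beta_b\to2\sigma z_*G'(z_*)+\lambda J(z_*),\tag{19}$$
where the right side is zero at both endpoints.

*Step 3: the skewness term.* We claim that for each fixed $v$,
$$\sqrt B\,\Sigma(v)\to2f(z_*)-2z_*G''(z_*),\tag{20}$$
with limit zero at $z_*=\infty$.

Suppose $z_*>0$. Then $|u_b''(v)|\le Cs_b^{-1}e^{-(y-|v|)/\sqrt{s_b}}=O(1/B)$, uniformly in $b$. By (9) and (10), $B^{3/2}|e_b(v)|$ is bounded by a constant times $\{t(1-t)\}^{-1/2}$, where $t=b/B$. Its pointwise limit is $E\bar u_3$, or zero if $z_*=\infty$. So (11) gives (20).

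Suppose $z_*=0$. Since $U^0\equiv0$, we have $\bar u_2\to0$ uniformly in $x$ for $t$ bounded away from 1. By (10), $\sqrt B\sum_be_b^{(2)}(v)\to0$. Fix $\eta\in(0,1/2)$. For the same reason, the terms $e_b^{(1)}(v)$ with $s_b>\eta B$ contribute $o(\epsilon)$.

For $s_b\le\eta B$ we have $\sqrt Bg_b(0)=f(0)+O(\eta)+o(1)$. Recall that $\chi_s(a)=a^{-2}\chi_{s/a^2}(1)$ is a unimodal probability density in $s$ for $a>0$. Since $y\to\infty$ and $y^2/B\to0$, Lemma A.2(3) gives
$$\sum_{m\le s\le\eta B}U_{xx}(s,v)=-2+O(\sqrt\eta)+o(1),$$
and the sum of the absolute values is bounded. Letting $\eta\to0$ gives $\sqrt B\sum_be_b^{(1)}(v)\to2f(0)$. This proves (20).

Since $\sqrt B\,\Sigma$ is bounded, $\sqrt B$ times the second term of (7) tends to $\frac\gamma3\{f(z_*)-z_*G''(z_*)\}$. Combining this with (7), (18) and (19), and letting $m\to\infty$, completes Case 1.

**Case 2: $y_*<\infty$.** Let $\psi$ be Lipschitz and supported in $[0,K]$. By (16) and (17),
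$$|E\psi(X_B)-E\,\Pi^m\psi(X_n)|\le C_\psi\epsilon/m+o(\epsilon).$$
The measures $\sqrt B\,P(X_n\in\cdot)$ have uniformly bounded mass on unit intervals. Let $\nu'$ be any subsequential vague limit. Lemma A.3 gives $|\nu'[0,x]-f(0)x|\le C$, with $C$ independent of $m$.

The function $\Pi^m\psi$ is continuous, and $|\Pi^m\psi(x)|\le\|\psi\|_\infty P(\Gamma\ge x-K)$, which is summable over the integers. So $\sqrt B\,E\,\Pi^m\psi(X_n)\to\nu'(\Pi^m\psi)$ along the subsequence.

By Lemma A.5(2), the signed measure $\nu'-f(0)\nu$ has a bounded distribution function and uniformly bounded variation on unit intervals. Replace $\Pi^m\psi$ on each $[i,i+1)$ by its value at $i$, and sum by parts. Using $\nu\Pi=\nu$, we obtain
$$|\nu'(\Pi^m\psi)-f(0)\nu(\psi)|\le C\sum_i\operatorname{osc}_{[i,i+1]}\Pi^m\psi.$$
Let $m\to\infty$. Lemma A.5(3) gives $\sqrt B\,E\psi(X_B)\to f(0)\nu(\psi)$. Since $\nu$ has no atoms,
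$$\sqrt B\,P(X_B\le y)\to f(0)\,\nu[0,y_*].$$
On the other hand, by (3) and Lemma A.4,
$$\sqrt BF(z)+Q(z)+f(0)D(y)\to f(0)\{y_*+\gamma/3+D(y_*)\}=f(0)\,\nu[0,y_*].$$
This proves (4). ∎

### A.6 Proofs of the remaining results

**Proof of Corollary 3.1.** Insert (4) into $E\varphi(T_B)=\varphi(\infty)-\int_0^\infty P(|T_B|\le z)\,d\varphi(z)$. The integral of $D(z/\epsilon)$ tends to zero by dominated convergence, since $d\varphi$ has no atom at zero. Also $\sigma_d=1+O(1/B)$ and $zf(z)$ is bounded, so the factor $\sigma_d$ changes the expectation by $O(1/B)$.

For the second claim, split at $z=K\epsilon$. Above this point, $|D(z/\epsilon)|\le\sup_{y\ge K}|D(y)|$. Below it, $Q(z)+f(0)D(y)=f(0)(\nu[0,y]-y)+o(1)$. Let $B\to\infty$ and then $K\to\infty$. ∎

**Proof of Proposition 3.1.** For $\delta=0$, (1) gives $M_B=-\epsilon\sum_b(Y_b-\mu)+\epsilon^2\sigma S_B$. By (5), $M_B$ differs from $-\epsilon S_B+\frac\lambda2\epsilon\log B$ by $O(\epsilon\sqrt{\log B})$ in $L^1$. The classical Berry–Esseen theorem then gives
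$$E\Phi(M_B)=\frac12+\frac\lambda{4\sqrt\pi}\,\epsilon\log B+o(\epsilon\log B).$$
Since $\Phi$ has total variation one, $|E\Phi(M_B)-\frac12|$ is at most the Kolmogorov distance. ∎

**Proof of Corollary 3.2.** The three estimators are continuous functions of the sample means of $\zeta,\zeta^2,\zeta^3,V,\zeta V$, all of which have finite variance. By Chebyshev's inequality, $P(|\hat Q_0(z_\alpha)-Q_0(z_\alpha)|>\eta)=O(1/B)$ for each $\eta>0$. Apply (4) at the two thresholds $z_\alpha-\epsilon\{Q_0(z_\alpha)\pm\eta\}/f_0(z_\alpha)$, expand $F$, and let $\eta\to0$. ∎

**Proof of Theorem 3.2.** Put $\Xi=\sum_{b\le B}(|Y_b-\zeta_b-\delta|-|\delta|/2)^+$. By Lemma A.1(1), $E\Xi\le C\sum b^{-3/2}\le C$.

(i) We have $\min_{0\le j\le B}\sum_{b\le j}Y_b\ge\inf_{j\ge0}(S_j+j\delta/2)-\Xi$, so this minimum is $O_P(1)$. Lemma A.1(3) gives $|T_B|=\epsilon\sum_bY_b+o_P(1)$. By (5),
$$|T_B|-\kappa=\epsilon\sum_{j=1}^B\Big\{\zeta_j-\frac\delta2(V_j-1)\sum_{b=j+1}^B\frac1b\Big\}+o_P(1).$$
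Lyapunov's theorem applies to these independent summands. The limiting variance is
$$\int_0^1\Big\{1-\delta\lambda\Lambda(t)+\frac{\delta^2}4\Lambda(t)^2\operatorname{Var}V\Big\}dt=1-\delta\lambda+\frac{\delta^2}2\operatorname{Var}V.$$

(ii) Considering the last reflection up to time $n$ gives
$$X_n\le\max_{1\le j\le n}\Big(|Y_j|+\sum_{j<b\le n}Y_b\Big)\le2|\delta|+\Xi+\max_{1\le j\le n}\Big(|\zeta_j|+\sum_{j<b\le n}(\zeta_b+\delta/2)\Big).$$
By time reversal and the strong law, the variables $X_n$, $n\le B$, are uniformly tight.

The proof of Lemma A.5(1) also applies to the steps $\zeta+\delta$. Their descending ladder epoch has finite mean, so the construction in Lemma A.5(2) gives an invariant probability $\nu_\delta$. By the contraction in Lemma A.5(1), it is unique, and the $m$-step law from $x$ converges weakly to it, uniformly for bounded $x$.

For fixed $m$, replacing the last $m$ increments $Y_b$ by $\zeta_b+\delta$ changes $X_B$ by $o_P(1)$. Using tightness of $X_{B-m}$, and letting $B\to\infty$ and then $m\to\infty$, we obtain $X_B\Rightarrow\nu_\delta$. ∎
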